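# PROXIMAL (SUB)GRADIENT METHODS WITH MOMENTUM TENDING TO ONE: SHARP CONDITIONS WITHOUT CONVEXITY OR SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov proved convergence of incremental proximal subgradient methods for Clarke-regular functions when the momentum parameter is of smaller order than the stepsize $\alpha_k$. We remove regularity, let the momentum parameter tend to one, and determine how fast it may do so. For path-differentiable functions, damping of order $\alpha_k^{1/2}$ suffices. For subanalytic differences of convex functions, all accumulation points are stationary when the damping is of larger order than $\alpha_k^{3/4}$. For arbitrary differences of convex functions, stationarity holds outside a set of iterations of density zero when the damping is of larger order than $\alpha_k$. Examples with exact computations show that all three thresholds are sharp.

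**Key words.** proximal subgradient methods, incremental methods, heavy ball, vanishing damping, nonsmooth nonconvex optimization.

**MSC codes.** 90C26, 90C30, 49J52, 65K05

## 1. Introduction.

The problem studied in this paper is

$$\min_{x\in D} f(x):=\sum_{i=1}^m\big(h_i(x)+g_i(x)\big),\tag{1.1}$$

where $D\subset\mathbb R^n$ is nonempty, closed and convex, and all $h_i,g_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz. An incremental proximal subgradient method sweeps through the sum, making a subgradient step on each $h_i$ and a proximal step on each $g_i$, and then adds momentum. Its simplest instance, with $m=1$ and $g_1=0$, is

$$x^{k+1}=P_D\big(x^k-\alpha_kd^k+\gamma_k(x^k-x^{k-1})\big),\qquad d^k\in\partial f(x^k).\tag{1.2}$$

Solodov [20, Theorems 3.3, 3.5, 3.6] analyzed three such methods for Clarke-regular functions, with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. For bounded iterates, he showed that $f(x^k)$ accumulates only at stationary values. If these values are nowhere dense, then $x^k$ accumulates only at stationary points. His theorems require $\gamma_k/\alpha_k\to0$, so the momentum is asymptotically negligible.

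We ask how large $\gamma_k$ can be. The answer is expressed through the *damping*

$$\theta_k:=1-\gamma_k\sqrt{\alpha_{k-1}/\alpha_k},\tag{1.3}$$

which is essentially $1-\gamma_k$ for slowly varying stepsizes. In [20], $\theta_k\to1$. Our results are as follows.

| Functions | Damping | Conclusion | Counterexample |
|---|---|---|---|
| path-differentiable (Theorem 3.3) | $\liminf\theta_k/\alpha_k^{1/2}>0$ | all accumulation points are stationary, if the stationary values have empty interior | $\theta_k=o(\alpha_k^{1/2})$, $f\in C^1$ |
| subanalytic differences of convex functions (Theorem 3.10) | $\theta_k/\alpha_k^{3/4}\to\infty$ | all accumulation points are stationary | $\theta_k=\alpha_k^{3/4}$, $f$ piecewise affine |
| differences of convex functions (Theorem 3.7) | $\theta_k/\alpha_k\to\infty$ | stationarity outside a set of iterations of weighted density zero | $\theta_k=\alpha_k$, $f(x)=\lvert x\rvert$ |

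Theorem 3.3 contains the three theorems of [20]. The other two rows require monotone stepsizes and further conditions on the parameters, stated in Section 3. All three rows cover ReLU networks with squared or logistic loss, which are outside the setting of [20].

We now discuss earlier work. Without momentum, regularity was replaced by a chain rule along curves in [7, 3]; see [18, 13] for incremental methods. Convergence of the whole sequence, for the plain subgradient method on semialgebraic functions with stepsizes of order $1/k$, is shown in [14]. The technique of [20] has recently been applied to splitting methods [1].

The closest results with momentum are those of Ruszczyński [19], Le [15], and Xiao, Hu and Toh [21], together with the complexity bounds of [16] for weakly convex functions. These works allow stochastic errors, which we do not consider. They average subgradients with a weight proportional, or asymptotically proportional, to the step taken along the average. Exact proportionality means $\theta_k=c\sqrt{\alpha_k}$, which is the boundary of our first row. Smaller damping has been treated for convex functions [17], for smooth functions [10], and in continuous time [5]. We know of no earlier convergence theorem with $\theta_k=o(\sqrt{\alpha_k})$ for the nonsmooth nonconvex classes above, even for (1.2) without constraints.

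Several of our tools are borrowed. The use of limit curves and level crossings follows [2, 7]. Stationarity in density is the viewpoint of [4]. Adding to the energy a term linear in the velocity is classical; see [11]. We construct that term using the Lipschitz selection theorem of Fefferman and Shvartsman [9].

We close this section with notation. The symbols $P_D$, $N_D$, $\operatorname{dist}_D$ and $\operatorname{ri}D$ denote the projection onto $D$, its normal cone, the distance to it, and its relative interior. The closed unit ball is $\mathbb B$, and $\partial$ is the Clarke subdifferential [6]. A locally Lipschitz function $\phi$ is *path-differentiable* [3] if, along every absolutely continuous curve $x(\cdot)$ and for almost every $t$,

$$(\phi\circ x)'(t)=\langle p,\dot x(t)\rangle\qquad\forall\,p\in\partial\phi(x(t)).\tag{1.4}$$

Clarke-regular functions have this property [7, Lemma 5.4].

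A function is *DC* if it equals $\phi^+-\phi^-$ with $\phi^\pm:\mathbb R^n\to\mathbb R$ convex. Its subdifferential is then contained in $\partial\phi^+-\partial\phi^-$, so it is path-differentiable. The DC class contains the weakly convex functions and is stable under sums, products, maxima and compositions [12].

The stationary set of (1.1) is

$$S:=\Big\{x\in D\ \Big|\ 0\in\sum_{i=1}^m\big(\partial h_i(x)+\partial g_i(x)\big)+N_D(x)\Big\}.\tag{1.5}$$

It is closed and contains all local minimizers. For regular functions the sum in (1.5) equals $\partial f(x)$, so $S$ is the set used in [20]. In general the sum cannot be replaced by $\partial f(x)$. For example, with $h_1=2|x|+x$, $h_2=-2|x|$ and $g_1=g_2=0$, an incremental method may stay at $0$ forever.

## 2. Description of the algorithms.

Variants (a), (b) and (c) below are Algorithms 2.1, 2.2 and 2.3 of [20], written in a common format. We start from $x^{-1},x^0\in D$ and fix any $\alpha_{-1}>0$.

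**ALGORITHM 2.1. [Incremental Proximal Subgradient Methods with Momentum]**

1. Select $\alpha_k>0$, $\beta_k>0$, $\gamma_k\ge0$ and tolerances $\varepsilon_{k,i}\ge0$. Put $y^{k,0}=x^k$.
2. For $i=1,\dots,m$, take $v_h^{k,i}\in\partial h_i(y^{k,i-1})$. Find $z^{k,i}$ and $v_g^{k,i}\in\partial g_i(z^{k,i})$ such that, with $b^{k,i}=y^{k,i-1}-\alpha_kv_h^{k,i}-\beta_kv_g^{k,i}$, the rule of the chosen variant holds:
   - (a) *basic:* $\|z^{k,i}-b^{k,i}\|\le\varepsilon_{k,i}$ and $y^{k,i}=z^{k,i}$;
   - (b) *conditional:* $\|z^{k,i}-P_D(b^{k,i})\|\le\varepsilon_{k,i}$ and $y^{k,i}=z^{k,i}$;
   - (c) *projected:* $\|z^{k,i}-b^{k,i}\|\le\varepsilon_{k,i}$ and $y^{k,i}=P_D(z^{k,i})$.
3. Compute
$$x^{k+1}=P_D\big(y^{k,m}+\gamma_k(x^k-x^{k-1})\big),\tag{2.1}$$
increase $k$ by one, and return to Step 1.

In Step 2, $z^{k,i}$ is an approximate stationary point of the proximal subproblem for $g_i$. The order of the components plays no role below and may change with $k$.

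As in [20], we assume throughout that the points $x^k,y^{k,i},z^{k,i}$ exist and are bounded, and that

$$\alpha_k\to0,\qquad \eta_k:=\Big|\frac{\beta_k}{\alpha_k}-1\Big|+\sum_{i=1}^m\frac{\varepsilon_{k,i}}{\alpha_k}\to0.\tag{2.2}$$

Each of our damping conditions makes $\theta_k$ eventually positive. Discarding finitely many iterations, we take $0<\theta_k\le1$ for all $k$.

Let $\bar X$ be the set of accumulation points of $\{x^k\}$. Define

$$a_k=\sqrt{\alpha_k},\qquad u^k=\frac{x^k-x^{k-1}}{a_{k-1}},\qquad K_k=\tfrac12\|u^k\|^2,\qquad E_k=f(x^k)+K_k.\tag{2.3}$$

We call $E_k$ the *energy*, and abbreviate $Q_k=K_k+K_{k+1}$.

## 3. Convergence analysis.

We first reduce the three variants to one recursion. The letter $C$ denotes constants independent of $k$.

**LEMMA 3.1.** *There is $\ell>0$ with the following property. Let $\phi_1,\dots,\phi_{3m}$ be the functions $h_i$, the functions $g_i$, and $m$ copies of $\ell\operatorname{dist}_D$. Then $d^k:=(x^k-y^{k,m})/\alpha_k$ satisfies*

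$$d^k=\sum_{i=1}^{3m}p_i^k+e^k,\qquad p_i^k\in\partial\phi_i(\xi_i^k),\quad\|\xi_i^k-x^k\|\le C\alpha_k,\quad\|e^k\|\le C\eta_k.\tag{3.1}$$

*Moreover, with $L=\sup_k\|d^k\|<\infty$ and some $\nu^{k+1}\in N_D(x^{k+1})$,*

$$u^{k+1}=(1-\theta_k)u^k-a_k(d^k+\nu^{k+1}),\tag{3.2}$$

$$\|u^{k+1}\|\le(1-\theta_k)\|u^k\|+La_k,\tag{3.3}$$

$$K_{k+1}-K_k\le-\theta_kQ_k-\langle d^k,x^{k+1}-x^k\rangle.\tag{3.4}$$

*Proof.* The subgradients used are bounded, so $\|b^{k,i}-y^{k,i-1}\|\le C\alpha_k$. Define $n^{k,i}$ as $0$ in (a), as $b^{k,i}-P_D(b^{k,i})$ in (b), and as $z^{k,i}-P_D(z^{k,i})$ in (c). In each case,
$$\|y^{k,i}-b^{k,i}+n^{k,i}\|\le\varepsilon_{k,i}.$$
In (b) and (c) we have $\operatorname{dist}_D(y^{k,i-1})\le C\alpha_k$. Hence $\|n^{k,i}\|\le\ell\alpha_k$ for some $\ell$, and all points of the sweep lie within $C\alpha_k$ of $x^k$.

For $y\in D$ we have $\partial(\ell\operatorname{dist}_D)(y)=N_D(y)\cap\ell\mathbb B$. So $n^{k,i}/\alpha_k$ is a subgradient of $\ell\operatorname{dist}_D$ at the corresponding projection, or at $x^k$ in (a). Summing over $i$ and absorbing the difference between $\beta_k$ and $\alpha_k$ in $e^k$ gives (3.1).

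Relation (3.2) is the optimality condition for the projection (2.1). Since $x^k\in D$, we have $\langle\nu^{k+1},u^{k+1}\rangle\ge0$. Therefore
$$\|u^{k+1}\|^2\le(1-\theta_k)\langle u^k,u^{k+1}\rangle-a_k\langle d^k,u^{k+1}\rangle.$$
This gives (3.3). It also gives (3.4), because $\langle u^k,u^{k+1}\rangle\le Q_k$. ∎

Put $F=\sum_i\phi_i$ and $G=\sum_i\partial\phi_i$. Then $F=f$ on $D$, and $S=\{x\in D\mid0\in G(x)+N_D(x)\}$. By (3.1) and outer semicontinuity,

$$\operatorname{dist}(d^k,G(\xi))\to0\quad\text{along any subsequence on which }x^k\to\xi.\tag{3.5}$$

The vectors $\nu^k$ need not be bounded, so we test (3.2) only against directions for which their contribution has a known sign. For $\xi\in D$, let
$$T(\xi)=\{t(y-\xi)\mid t>0,\ y\in\operatorname{ri}D\},\qquad\sigma_\xi(z)=\max_{p\in G(\xi)}\langle p,z\rangle.$$
The set $T(\xi)$ is dense in the tangent cone to $D$ at $\xi$, and it spans the subspace parallel to $D$.

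**LEMMA 3.2.** *Let $\xi\in D$, $z\in T(\xi)$ and $\epsilon>0$. There is an open neighborhood $U$ of $\xi$ such that*

- *$\langle\nu,z\rangle\le0$ for all $x\in U\cap D$ and $\nu\in N_D(x)$;*
- *$\langle d^k,z\rangle\le\sigma_\xi(z)+\epsilon$ for all large $k$ with $x^k\in U$.*

*If $\xi\notin S$, then $z$ and $U$ can be chosen so that the second inequality reads $\langle d^k,z\rangle\le-1$.*

*Proof.* Write $z=t(y-\xi)$ with $y\in\operatorname{ri}D$. Then $x+z/t\in D$ for $x\in D$ near $\xi$, which gives the first inequality. The second follows from (3.5).

If $\xi\notin S$, let $-z'\neq0$ be the element of least norm in $G(\xi)+N_D(\xi)$. Then $\langle p+\nu,z'\rangle\le-\|z'\|^2$ for all $p\in G(\xi)$ and $\nu\in N_D(\xi)$. Thus $z'$ is tangent to $D$ and $\sigma_\xi(z')<0$. Approximating and scaling gives $z\in T(\xi)$ with $\sigma_\xi(z)=-2$. Now take $\epsilon=1$. ∎

Our first theorem needs no monotonicity of the parameters. It uses the effective stepsizes
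$$\tau_k=\gamma_k\tau_{k-1}+\alpha_k,\qquad\tau_{-1}=0,$$
which satisfy $\tau_k\ge\alpha_k$.

**THEOREM 3.3.** *Let all $h_i,g_i$ be path-differentiable, and suppose that*

$$\liminf_{k\to\infty}\frac{\theta_k}{\sqrt{\alpha_k}}>0,\qquad\sum_k\tau_k=\infty.\tag{3.6}$$

*Then, for each variant of Algorithm 2.1:*

1. *The accumulation points of $\{E_k\}$ form a nonempty compact interval contained in $f(S\cap\bar X)$.*
2. *If $f(S)$ has empty interior, then $\bar X\subset S$, $\{f(x^k)\}$ converges, and $K_k\to0$.*
3. *If $\theta_k/\sqrt{\alpha_k}\to\infty$, then $K_k\to0$ without any assumption on $f(S)$.*

*Proof. Step 1: rescaling.* Choose $c_0>0$ with $\theta_k\ge c_0a_k$ for all $k$. Put $w_k=\tau_{k-1}/a_{k-1}$ and $M_k=w_k^2$. Then
$$w_{k+1}=(1-\theta_k)w_k+a_k.$$
Hence $0<w_k\le1/c_0$ for $k\ge1$. It follows that $\tau_k\to0$ and $\theta_k\ge c_0^2\tau_k$, so $\sum\theta_k=\infty$.

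By (3.3) and induction, the vectors $v^k=u^k/w_k$ are bounded. If $a_k=o(\theta_k)$, the recursion gives $w_k\to0$, which proves assertion 3.

With $\mu_k=a_k/w_{k+1}=\tau_k/M_{k+1}\in(0,1]$, relation (3.2) becomes

$$x^{k+1}=x^k+\tau_kv^{k+1},\qquad v^{k+1}=(1-\mu_k)v^k-\mu_k(d^k+\nu^{k+1}).\tag{3.7}$$

From $w_{k+1}-w_k\le a_k$ and (3.4) we also get

$$M_{k+1}-M_k\le2\tau_k,\qquad K_{k+1}-K_k\le C\tau_k,\qquad K_k\le CM_k.\tag{3.8}$$

In the situation of Lemma 3.2, for large $k$ with $x^k,x^{k+1}\in U$,

$$\langle v^{k+1},z\rangle\ge(1-\mu_k)\langle v^k,z\rangle-\mu_k(\sigma_\xi(z)+\epsilon).\tag{3.9}$$

*Step 2: limit curves.* Let $t_k=\sum_{i<k}\tau_i$, and take any indices $k_j\to\infty$. On $[0,\infty)$, let $x^{(j)},K^{(j)},M^{(j)}$ be the piecewise affine functions with values $x^k,K_k,M_k$ at the times $t_k-t_{k_j}$. Let $d^{(j)}=d^k$ during step $k$.

By (3.8) and the theorems of Arzelà–Ascoli and Helly, along a subsequence $x^{(j)}$ converges locally uniformly to a Lipschitz curve $x$ in $\bar X$, while $K^{(j)}\to K$ and $M^{(j)}\to M$ pointwise. Put $E=f\circ x+K$. The function $E(t)-Ct$ is nonincreasing, as are its counterparts before the limit. In particular, $E(s)-E(t)\le\int_t^sE'$ for $t<s$.

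*Step 3: descent.* We claim that for almost every $t$ we have $E'(t)\le0$, with equality only if $\dot x(t)=0$ and $K(t)=0$. Fix a Lebesgue point $t>0$ of $\|\dot x\|^2$ at which $x,K,M$ are differentiable and (1.4) holds for every $\phi_i$. Put $\xi=x(t)$.

Suppose first that $M(t)>0$. On $[t-r,t+r]$ we have $M^{(j)}\ge M^{(j)}(t+r)-4r$, which exceeds $M(t)/2$ for small $r$ and large $j$. Thus $\mu_k\le C\tau_k$ in this window.

Choose finitely many $z\in T(\xi)$ spanning the subspace parallel to $D$. After shrinking $r$, Lemma 3.2 and (3.7) give $\langle v^{k+1}-v^k,z\rangle\ge-C\tau_k$ in the window for each of them. The bounded functions $\dot x^{(j)}$ therefore have uniformly bounded variation near $t$, and so they converge to $\dot x$ in $L^2$ there.

By (3.5) and (1.4), $\langle d^{(j)},\dot x\rangle\to(f\circ x)'$ almost everywhere. Next use (3.4), the bound $\theta_k\ge c_0^2\tau_k$, and the identity $K_{k+1}=M_{k+1}\|v^{k+1}\|^2/2$. They give $c_1>0$ such that, near $t$,
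$$\dot K^{(j)}+\langle d^{(j)},\dot x^{(j)}\rangle\le-c_1\big(K^{(j)}+\|\dot x^{(j)}\|^2\big).$$
Integrate from $t$ to $s$, let $j\to\infty$, divide by $s-t$, and let $s\downarrow t$. This yields $E'(t)\le-c_1(K(t)+\|\dot x(t)\|^2)$.

Suppose now that $M(t)=0$. Then $K(t)=0$ by (3.8), and $K'(t)=0$ because $K\ge0$. Also $M(s)\le C|s-t|$ near $t$, so $\int_{t-r}^tds/M(s)=\infty$ for every small $r>0$. During step $k$ we have $M_{k+1}\le M^{(j)}+2\tau_k$. By Fatou's lemma, the sum of the $\mu_k$ over the steps in $[t-r,t]$ therefore tends to infinity with $j$.

Given $z\in T(\xi)$ and $\epsilon>0$, take $r$ small and iterate (3.9). For large $j$ we obtain $\langle\dot x^{(j)},z\rangle\ge-\sigma_\xi(z)-2\epsilon$ on $[t,t+r]$. Hence
$$\langle\dot x(t),z\rangle\ge-\sigma_\xi(z).$$
By continuity this holds for every tangent vector $z$, including $z=-\dot x(t)$. By (1.4), we conclude that $E'(t)=(f\circ x)'(t)\le-\|\dot x(t)\|^2$. The claim follows, and $E$ is nonincreasing.

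*Step 4: constant energy.* If $E$ is constant, Step 3 shows that $x\equiv\xi$ and $K\equiv0$. We show that $\xi\in S$. Otherwise, Lemma 3.2 provides $z$ such that
$$\langle v^{k+1},z\rangle\ge(1-\mu_k)\langle v^k,z\rangle+\mu_k$$
on every bounded time interval, for large $j$. Since $\mu_k\ge c_0^2\tau_k$, we get $\langle\dot x(t),z\rangle\ge1-Ce^{-c_0^2t}$ almost everywhere. This contradicts $\dot x=0$.

*Step 5: conclusion.* The sequence $\{E_k\}$ is bounded and satisfies $E_{k+1}\le E_k+C\tau_k$. Its accumulation points therefore form an interval $[\underline E,\overline E]$.

Choose $k_j$ with $E_{k_j}\to\underline E$. Then $E\ge\underline E=E(0)$, so $E$ is constant. By Step 4, $\underline E\in f(S\cap\bar X)$.

Next let $\underline E<c<c'<\overline E$. Choose $k_j<l_j$, with $k_j\to\infty$, such that
$$E_{k_j}<c,\qquad E_k\ge c\ \text{ for }k_j<k\le l_j,\qquad E_{l_j}>c'.$$
Then $E(0)=c$. Suppose $t_{l_j}-t_{k_j}$ had a finite accumulation point $\bar t$. We would have $\bar t>0$ and $E(s)\ge c'-C(\bar t-s)$ for $s<\bar t$, contradicting $E\le c$. Thus $t_{l_j}-t_{k_j}\to\infty$, so $E\equiv c$ and $c\in f(S\cap\bar X)$. As $f(S\cap\bar X)$ is compact, assertion 1 follows.

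If $f(S)$ has empty interior, then $\{E_k\}$ converges and every limit function $E$ is constant. Applying Step 4 to arbitrary subsequences gives assertion 2. ∎

*Remark 3.4.* Under the assumptions of [20], $\theta_k\to1$ and $\sum\tau_k=\infty$. Assertions 1 and 3 then show that the accumulation points of $\{f(x^k)\}$ form the interval $f(S\cap\bar X)$. In particular, $S\cap\bar X$ lies in one $f$-connected component of $S$, in the terminology of [20]. With assertion 2, this recovers the three theorems of [20]. Condition (3.6) admits any
$$0\le\gamma_k\le(1-c_0\sqrt{\alpha_k})\sqrt{\alpha_k/\alpha_{k-1}},$$
including adaptive choices and restarts.

When $\theta_k=o(\sqrt{\alpha_k})$, damping disappears in the limit, and limit curves no longer give descent. We need an estimate for the discrete energy itself. Define the nonincreasing sequence

$$\lambda_k=\min_{0\le j\le k}\min\{\theta_j/a_j,\ a_j/\theta_j\}.\tag{3.10}$$

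For the rest of this section, all $h_i,g_i$ are DC, and

$$\{\alpha_k\}\text{ is nonincreasing},\quad\theta_k\to0,\quad\frac{\theta_k}{\alpha_k}\to\infty,\quad\eta_k^2=O(\theta_k),\quad\sum_k\lambda_ka_k=\infty.\tag{3.11}$$

We have $\lambda_k/a_k=\min_{j\le k}(a_j/a_k)\min\{\theta_j/\alpha_j,1/\theta_j\}$, which tends to infinity by the first three conditions. Thus

$$\lambda_k\le1,\qquad\lambda_ka_k\le\theta_k,\qquad\lambda_k\theta_k\le a_k,\qquad a_k=o(\lambda_k).\tag{3.12}$$

In particular, the last condition in (3.11) is automatic when $\sum\alpha_k=\infty$.

**LEMMA 3.5.** *The sequence $\{u^k\}$ is bounded. There are numbers $\tilde E_k=E_k+O(a_{k-1})$ such that, for large $k$,*

$$\tilde E_{k+1}\le\tilde E_k-\tfrac12\theta_kQ_k+C\alpha_k.\tag{3.13}$$

*Proof.* Let $s^k=x^k-x^{k-1}$. By (3.3) and monotonicity of $\alpha_k$, we have $\|s^{k+1}\|\le(1-\theta_k)\|s^k\|+L\alpha_k$. Since $\alpha_k=o(\theta_k)$ and $\sum\theta_k=\infty$, it follows that $s^k\to0$.

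Write $\phi_i=\phi_i^+-\phi_i^-$ with $\phi_i^\pm$ convex, and let $F^\pm=\sum_i\phi_i^\pm$. By (3.1), $d^k=p^k-q^k+e^k$, where $p^k,q^k$ are bounded and
$$F^+(x)\ge F^+(x^k)+\langle p^k,x-x^k\rangle-C\alpha_k\qquad\forall x,$$
with the same inequality for $F^-$ and $q^k$. Use the first inequality at index $k+1$ and the second at index $k$. Adding (3.4), we obtain
$$E_{k+1}-E_k\le-\theta_kQ_k+\langle p^{k+1}-p^k-e^k,s^{k+1}\rangle+C\alpha_k.$$

We sum by parts, after tilting $p^k$ into $D$. Fix $\hat x\in\operatorname{ri}D$, let $\Pi$ be the orthogonal projection onto the subspace parallel to $D$, and set
$$\tilde p^k=\Pi p^k+A(\hat x-x^k),\qquad R_k=E_k-\langle\tilde p^k,s^k\rangle.$$
For a large fixed $A$ and all large $k$,
$$x^{k+1}+\tilde p^k/A=\hat x+s^{k+1}+\Pi p^k/A\in D.$$
Hence $\langle\tilde p^k,\nu^{k+1}\rangle\le0$. The energy inequality above gives
$$R_{k+1}-R_k\le-\theta_kQ_k+\langle\tilde p^k,s^k-s^{k+1}\rangle+A\|s^{k+1}\|^2+C\eta_k\|s^{k+1}\|+C\alpha_k,$$
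and (3.2) gives
$$s^k-s^{k+1}=(a_{k-1}-a_k+\theta_ka_k)u^k+\alpha_k(d^k+\nu^{k+1}).$$

Consider the three terms $C\theta_ka_k\|u^k\|$, $A\alpha_k\|u^{k+1}\|^2$ and $C\eta_ka_k\|u^{k+1}\|$. By Young's inequality and (3.11), each is at most $\theta_kQ_k/6+C\alpha_k$ for large $k$. Therefore
$$R_{k+1}-R_k\le-\tfrac12\theta_kQ_k+C\alpha_k+C(a_{k-1}-a_k)\|u^k\|.$$

Beyond some index $k_0$, the first two terms on the right have nonpositive sum whenever $K_{k+1}\ge1$. Given $l\ge k_0$, sum up to $l$ from the last index in $[k_0,l]$ with $K_k<1$, or from $k_0$ if there is none. Since $R_k-K_k$ is bounded, we get $K_l\le C+C\max_{k\le l}\|u^k\|$. Thus $\{u^k\}$ is bounded. Finally, take $\tilde E_k=R_k+C'a_{k-1}$ with $C'$ large. ∎

Inequality (3.13) gives a decrease only while the iterates move fast enough. The next lemma also exploits the force acting on them. Let $B$ be a closed ball containing all $x^k$ and $\xi_i^k$.

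**LEMMA 3.6.** *Let $Z:B\to\mathbb R^n$ be Lipschitz, with $\langle Z(x),\nu\rangle\ge0$ for all $x\in B\cap D$ and $\nu\in N_D(x)$. There is $C_Z$ such that, for every sufficiently small $\epsilon>0$, some sequence $\{W_k\}$ satisfies $|W_k-\tilde E_k|\le C_Z\epsilon\lambda_k$ and, for large $k$,*

$$W_{k+1}\le W_k-\tfrac14\theta_kQ_k-\epsilon\lambda_ka_k\langle Z(x^{k+1}),d^k\rangle+C_Z\epsilon^2\lambda_k^2\theta_k+C\alpha_k.\tag{3.14}$$

*Proof.* Let $V_k=\langle Z(x^k),u^k\rangle$ and $\bar V=\sup_k|V_k|$. By (3.2),
$$V_{k+1}-V_k\le Ca_kQ_k+C\theta_k\|u^k\|-a_k\langle Z(x^{k+1}),d^k\rangle.$$
Set $W_k=\tilde E_k+\epsilon\lambda_k(V_k+\bar V)$. As $\lambda_k$ is nonincreasing, the added term increases by at most $\epsilon\lambda_k(V_{k+1}-V_k)$. For small $\epsilon$, (3.12) and Young's inequality give
$$C\epsilon\lambda_ka_kQ_k\le\tfrac18\theta_kQ_k,\qquad C\epsilon\lambda_k\theta_k\|u^k\|\le\tfrac18\theta_kQ_k+C_Z\epsilon^2\lambda_k^2\theta_k.$$
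Adding (3.13) completes the proof. ∎

**THEOREM 3.7.** *Let all $h_i,g_i$ be DC, and let (3.11) hold. Then, for each variant of Algorithm 2.1:*

1. *The accumulation points of $\{E_k\}$ form a nonempty compact interval contained in $f(S\cap\bar X)$.*
2. *For every $\delta>0$, the set $I_\delta=\{k\mid\operatorname{dist}(x^k,S\cap\bar X)\ge\delta\text{ or }K_k\ge\delta\}$ satisfies*
$$\lim_{l\to\infty}\frac{\sum_{k\le l,\ k\in I_\delta}\lambda_ka_k}{\sum_{k\le l}\lambda_ka_k}=0.\tag{3.15}$$
3. *If $f(S)$ has empty interior and all points of $S\cap\bar X$ are local minimizers of (1.1), then $\bar X\subset S$ and $\{f(x^k)\}$ converges.*

*Proof.* Fix $\delta>0$. The set $Y=\{\xi\in\bar X\mid\operatorname{dist}(\xi,S\cap\bar X)\ge\delta\}$ is compact and disjoint from $S$; the distance to the empty set is taken to be $+\infty$. Cover $Y$ by finitely many neighborhoods $U_i$, with directions $z_i$, from the last assertion of Lemma 3.2. Choose Lipschitz functions $\chi_i\ge0$, compactly supported in $U_i$, with $\sum_i\chi_i\ge1$ near $Y$.

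Lemma 3.6 applies to $Z=-\sum_i\chi_iz_i$. Since $x^{k+1}-x^k\to0$, for large $k$ we have
$$\langle Z(x^{k+1}),d^k\rangle\ge\sum_i\chi_i(x^{k+1})\ge0,$$
and the sum is at least $1$ if $\operatorname{dist}(x^k,S\cap\bar X)\ge\delta$. For small $\epsilon\le\delta/4$, relations (3.12) and (3.14) now give, for large $k$,

$$W_{k+1}\le W_k-\epsilon\lambda_ka_k\big(\mathbf 1_{I_\delta}(k)-(C_Z+1)\epsilon\big).\tag{3.16}$$

Since $\{W_k\}$ is bounded, summation shows that the upper limit of the ratio in (3.15) is at most $(C_Z+1)\epsilon$. Letting $\epsilon\to0$ proves assertion 2.

By (3.13), the accumulation points of the bounded sequence $\{E_k\}$ form an interval. Suppose one of them, $c$, lies outside $f(S\cap\bar X)$. Choose $r,\delta>0$ so that $|E_k-c|\le2r$ implies $k\in I_\delta$. Then choose $\epsilon$ so that $(C_Z+1)\epsilon\le1/2$ and, eventually, $|W_k-E_k|\le r/4$.

The sequence $\{W_k\}$ visits $[c-r,c+r]$ infinitely often. By (3.16), at each late visit it decreases by at least $\epsilon\lambda_ka_k/2$, so it leaves this interval downwards. Its upward steps tend to zero, so after a sufficiently late exit it never exceeds $c-r/2$. Hence $E_k\le c-r/4$ eventually, a contradiction. This proves assertion 1.

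Under the hypotheses of assertion 3, $E_k$ converges to some $c$, and $f\le c$ on $\bar X$. The set $\{\xi\in S\cap\bar X\mid f(\xi)=c\}$ is nonempty and closed. It is also open in $\bar X$: points of $\bar X$ near a local minimizer with value $c$ have value $c$ and are themselves local minimizers. Since $x^{k+1}-x^k\to0$, the set $\bar X$ is connected, and the assertion follows. ∎

Theorem 3.7 leaves room for rare excursions away from $S$. Each excursion dissipates energy of order $\lambda_k$, so we can exclude them by proving that $E_k$ is within $o(\lambda_k)$ of its limit. This requires a better field $Z$, which we obtain from the following result.

**THEOREM 3.8** ([9, Theorem 1.1]). *Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that its restriction to every set of at most $2^d$ points has a selection with Lipschitz constant at most $\Lambda$. Then $\Gamma$ has a selection with Lipschitz constant at most $C(d)\Lambda$.*

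We say that the data are *subanalytic* if $D$ and the graphs of all $h_i,g_i$ are subanalytic. Semialgebraic data are an example. On any ball, the $\phi_i$ and their subdifferentials are then definable in the o-minimal structure $\mathbb R_{\rm an}$. We use two standard facts about this structure [8].

- Every definable family of nonempty sets has a definable selection.
- A definable function $\psi$ on $(0,1)$ is piecewise $C^1$. Either it vanishes near $0$, or it has a Puiseux expansion and $t\psi'(t)/\psi(t)$ tends to the leading exponent as $t\downarrow0$. That exponent is positive if $\psi(t)\to0$.

**LEMMA 3.9.** *Let the data be subanalytic, and let $c\in\mathbb R$. There are $\kappa\ge1$ and Lipschitz maps $Z:B\to\mathbb R^n$ and $\zeta_i:B\to\mathbb R$ such that*

$$\langle p,Z(x)\rangle=\zeta_i(x)\qquad\forall x\in B,\ p\in\partial\phi_i(x),\ i=1,\dots,3m,\tag{3.17}$$

$$\sum_i\zeta_i(x)\in[1/\kappa,\kappa]\cdot(F(x)-c)\qquad\text{if }|F(x)-c|\le1/\kappa.\tag{3.18}$$

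*Proof.* For $t\in(0,1)$, let $B_t=\{x\in B\mid|F(x)-c|\le t\}$. For $x\in B_t$, let $\Gamma_t(x)$ be the compact convex set of all $(z,\zeta)\in\mathbb R^{n+3m}$ such that
$$\|z\|\le1,\qquad\langle p,z\rangle=\zeta_i\ \ \forall i,\ \forall p\in\partial\phi_i(x),\qquad\sum_i\zeta_i\in[t,1/t]\cdot(F(x)-c).$$
Put $N=2^{n+3m}$. We claim that for some $t$, the map $\Gamma_t$ has a $(1/t)$-Lipschitz selection on every $N$-tuple of points of $B_t$. In particular, its values are then nonempty.

If not, definable choice gives curves $x_1(t),\dots,x_N(t)\in B_t$ that form a tuple with no such selection, for every $t$. Consider
$$z_j=t\,\dot x_j(t),\qquad\zeta_{j,i}=t\,(\phi_i\circ x_j)'(t).$$
The equations defining $\Gamma_t(x_j(t))$ hold for almost every small $t$, by (1.4). We now apply the Puiseux property three times.

- Applied to the coordinates of $x_j(t)-x_j(0+)$, it gives $z_j\to0$.
- Applied to $F(x_j(t))-c$, which tends to zero, it gives the condition on $\sum_i\zeta_{j,i}$ for small $t$.
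- Applied to the coordinates of $x_j-x_l$ and to $\phi_i(x_j)-\phi_i(x_l)$, it gives
$$\|(z_j,\zeta_j)-(z_l,\zeta_l)\|\le C\|x_j(t)-x_l(t)\|,$$
with $C$ independent of small $t$.

For suitable $t<1/C$ we have thus produced a selection, a contradiction. The claim follows.

Theorem 3.8 now gives a Lipschitz selection of $\Gamma_t$ on $B_t$. Extend it to a Lipschitz map on $B$. Multiply it by $\chi(F(x)-c)$, where $\chi$ is Lipschitz, equals $1$ on $[-t/2,t/2]$, and vanishes outside $(-t,t)$. The product satisfies (3.17) and (3.18) with $\kappa=2/t$. ∎

In the next theorem $\theta_k/a_k$ decreases to zero, so that $\lambda_k=\theta_k/a_k$ for large $k$. The case where this ratio stays away from zero is covered by Theorem 3.3.

**THEOREM 3.10.** *Let all $h_i,g_i$ be DC, let the data be subanalytic, and let (3.11) hold. Suppose that $\theta_k/\sqrt{\alpha_k}$ is eventually nonincreasing and tends to zero, and that*

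$$\frac{\theta_k}{\alpha_k^{3/4}}\to\infty,\qquad\frac{\lambda_k}{\lambda_{k+1}}=1+o(\theta_k).\tag{3.19}$$

*Then, for each variant of Algorithm 2.1, $\bar X\subset S$, $K_k\to0$, and $\{f(x^k)\}$ converges to some $c$. Moreover, $E_k-c=o(\theta_k/\sqrt{\alpha_k})$.*

*Proof. Step 1: the energy converges.* The set $f(S\cap B)$ contains no interval. Otherwise, definable choice would give a $C^1$ curve in $S$ with $f(x(t))=t$. Normal vectors to $D$ are orthogonal to $\dot x(t)$, so (1.4) and (1.5) would give $(f\circ x)'=0$ almost everywhere. By Theorem 3.7, it follows that $\Delta_k:=E_k-c\to0$ for some $c$.

*Step 2: its rate.* For large $k$ we have $\lambda_ka_k=\theta_k$. The first condition in (3.19) says that $a_k=o(\lambda_k^2)$, that is, $\alpha_k=o(\theta_k\lambda_k)$. Also $\eta_k=O(\sqrt{a_k\lambda_k})=o(\lambda_k)$.

Take $Z$ from Lemma 3.9. For $x\in B\cap D$, the set $\partial(\ell\operatorname{dist}_D)(x)=N_D(x)\cap\ell\mathbb B$ contains $0$. By (3.17), $Z(x)$ is therefore orthogonal to $N_D(x)$. So Lemma 3.6 applies to both $Z$ and $-Z$.

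By (3.1), (3.17) and (3.18), there are $\rho_k\in[1/\kappa,\kappa]$ with
$$\langle Z(x^{k+1}),d^k\rangle=\sum_i\zeta_i(x^k)+O(a_k+\eta_k)=\rho_k\Delta_k+O(K_k)+o(\lambda_k).$$
Here we used $F(x^k)-c=\Delta_k-K_k$. At large indices where (3.18) does not apply, we have $K_k\ge1/(2\kappa)$, and the last equality holds with $\rho_k=1$.

Fix a small $\epsilon>0$, and put $b=(C_Z+1)\epsilon$. In (3.14), the term $O(\epsilon\theta_kK_k)$ is absorbed by $\theta_kQ_k/4$. The sequences associated with $\pm Z$ therefore satisfy, for large $k$,
$$W_{k+1}^\pm\le W_k^\pm\mp\epsilon\theta_k\rho_k\Delta_k+o(\theta_k\lambda_k),\qquad|W_k^\pm-c-\Delta_k|\le b\lambda_k.$$
Put $Y_k^\pm=W_k^\pm-c\mp2b\lambda_k$. Then $Y_k^++b\lambda_k\le\Delta_k\le Y_k^--b\lambda_k$. Since $\lambda_k-\lambda_{k+1}=o(\theta_k\lambda_k)$, for large $k$ we obtain
$$Y_{k+1}^+\le(1-\epsilon\theta_k\rho_k)Y_k^+,\qquad Y_{k+1}^-\le(1+\epsilon\theta_k\rho_k)Y_k^-.$$

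The first inequality, (3.19) and $\sum\theta_k=\infty$ give $\max\{Y_k^+,0\}/\lambda_k\to0$. The second inequality and $Y_k^-\to0$ force $Y_k^-\ge0$ for large $k$. Consequently $\limsup|\Delta_k|/\lambda_k\le3b$. Letting $\epsilon\to0$, we get $\Delta_k=o(\lambda_k)$, and hence also $\tilde E_k-c=o(\lambda_k)$.

*Step 3: there are no excursions.* For large $l$, let $k<l$ be the largest index with $\sum_{i=k}^{l-1}a_i\ge1$. As $l\to\infty$, we have $k\to\infty$ and $\sum_{i=k}^{l-1}\theta_i\le2\lambda_k\to0$. Thus $\lambda_l/\lambda_k\to1$. Summing (3.13) gives
$$\tfrac12\lambda_l\sum_{i=k}^{l-1}a_iK_i\le\tilde E_k-\tilde E_l+Ca_k=o(\lambda_l),$$
so $\sum_{i=k}^{l-1}a_iK_i\to0$. On the other hand, (3.3) gives $\|u^i\|\ge\|u^l\|-L\sum_{j=i}^{l-1}a_j$. Together these imply $u^l\to0$, and so $f(x^l)\to c$.

Suppose that $x^l\to\xi\notin S$ along a subsequence. Since $u^i\to0$, all $x^i$ with $k\le i\le l$ also tend to $\xi$. With $z$ from the last assertion of Lemma 3.2, relation (3.2) yields
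$$\langle u^{i+1}-u^i,z\rangle\ge a_i-\theta_i\|u^i\|\|z\|,\qquad k\le i<l.$$
Summing gives $o(1)\ge1-o(1)$, a contradiction. ∎

*Remark 3.11.* Let $\alpha_k=\beta_k=k^{-s}$ and $\gamma_k=1-\alpha_k^\omega$, with $0<s\le1$ and $0\le\omega<1$, and solve the subproblems exactly. Then $\theta_k\sim\alpha_k^\omega$. Theorem 3.3 applies for $\omega\le1/2$, Theorem 3.10 for $1/2<\omega<3/4$, and Theorem 3.7 for $0<\omega<1$. Theorem 3.7 also covers $\gamma_k=1-3/k$ with $1<s<2$.

## 4. Sharpness of the conditions.

All examples below are runs of (1.2), so $m=1$, $g_1=0$ and $\eta_k=0$. We prescribe $\alpha_k$ and $\theta_k$, which determine $\gamma_k$ through (1.3). The first example shows that the exponent $1/2$ cannot be improved within the function class of [20].

**PROPOSITION 4.1.** *Let $\alpha_k\to0$, $\sum\sqrt{\alpha_k}=\infty$, $\alpha_{k-1}/\alpha_k\to1$ and $\theta_k=o(\sqrt{\alpha_k})$. There are a coercive $f\in C^1(\mathbb R^2)$, with $f(S)$ nowhere dense, and a bounded run with $D=\mathbb R^2$, such that $\bar X\cap S=\emptyset$.*

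*Proof.* Let $X(t)=(1+1/t)(\cos t,\sin t)$ and $t_k=1+\sum_{i<k}a_i$. Put $x^k=X(t_k)$ and $x^{-1}=x^0$, and define $d^k$ by (1.2). Taylor's formula gives
$$u^{k+1}-u^k=\tfrac12(a_k+a_{k-1})\ddot X(t_k)+O(\alpha_k).$$
Since $\ddot X+X\to0$ and $\theta_k=o(a_k)$, we obtain $d^k=x^k+e^k$ with $e^k\to0$.

The norms $\|x^k\|$ decrease strictly to $1$. So there are disjoint balls $x^k+r_k\mathbb B$, with $r_k\to0$, that do not meet the unit disc. Take a smooth $\chi$ supported in $\mathbb B$ with $\chi(0)=1$, and set
$$f(x)=\tfrac12\|x\|^2+\sum_k\langle e^k,x-x^k\rangle\,\chi\big((x-x^k)/r_k\big).$$
The terms have disjoint supports and $C^1$ norms $O(\|e^k\|)$. Hence $f\in C^1$ and $\nabla f(x^k)=d^k$.

The set $\bar X$ is the unit circle, on which $\nabla f(x)=x\ne0$. Off that circle $f$ is $C^\infty$. By Sard's theorem, the compact set $f(S)$ has measure zero. ∎

The other two examples gain energy by landing exactly on a kink. Fix $\alpha>0$, $\theta\in(0,1)$ and a positive integer $N_0$ with $\theta N_0^2\le1/2$. Consider the scalar recursion

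$$p_{j+1}-p_j=(1-\theta)(p_j-p_{j-1})-\alpha\delta_j.\tag{4.1}$$

An *arch* of length $N\le N_0$, with forces $\delta_1,\dots,\delta_{N-1}\in[1,2]$, is the solution with $p_0=p_N=0$. It exists and is unique, since $p_N$ is a strictly increasing affine function of $p_1$. An arch of length $1$ is a state of rest.

Once an increment is nonpositive, all later increments are negative. It follows that $0<p_j\le jp_1$ for $0<j<N$. Summing (4.1), and then averaging over $j$, gives

$$p_{j+1}-p_j=p_1-\theta p_j-\alpha\sum_{i=1}^j\delta_i,\qquad0\le p_1-\frac\alpha N\sum_{j=0}^{N-1}\sum_{i=1}^j\delta_i\le\frac{\theta Np_1}2.\tag{4.2}$$

Hence $p_1\le\sigma\alpha N$ if all forces are at most $\sigma$. By (4.1), all increments have modulus at most $2\alpha N$, and all second differences are at most $-\alpha/2$. So an arch is concave, and

$$\alpha j(N-j)/4\le p_j\le2\alpha Nj.\tag{4.3}$$

**LEMMA 4.2.** *Let $\sigma\in\{1,2\}$. In (4.1), the subgradients $\delta_j\in\sigma\,\partial|\cdot|(p_j)$ can be chosen to do each of the following in finitely many steps, keeping $|p_j|\le\sigma\alpha N_0^2$:*

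1. *follow an arch of length $N$ by the negative of an arch of any length $N'\le N_0$ with $|N'-N|\le1$, both with forces $\sigma$;*
2. *starting from rest at $0$, eventually leave $0$ with any prescribed increment in $[0,\sigma\alpha N_0/2]$;*
3. *come to rest at $0$, after arriving there with an increment of modulus at most $\sigma\alpha(N_0-1)/2$.*

*Proof.* For an arch with all forces equal to $\sigma$, (4.2) gives
$$p_1=\sigma\alpha\Big(\frac{N-1}2+e_N\Big),\qquad(1-\theta)(p_N-p_{N-1})=-\sigma\alpha\Big(\frac{N-1}2-e_N\Big),$$
where $0\le e_N\le1/4$. At $p_N=0$, any $\delta_N\in[-\sigma,\sigma]$ is allowed. The next increment can therefore be any number in
$$-\sigma\alpha\,\big[(N-3)/2,\ N/2+1/4\big].$$
This proves assertion 1.

For assertion 2, run through arches of lengths $1,2,\dots$ with alternating signs, choosing the initial sign suitably. For assertion 3, let the momentum term on arrival have modulus $\sigma\alpha b$. One can enter an arch of length $\lfloor2b\rfloor+1\le N_0$, and then reduce the length to $1$. ∎

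In the next two proofs, $\alpha_k$ is constant during *stages* that begin and end at rest at a stationary point. Between stages the iterate remains at rest while $\alpha_k$ is halved, as slowly as we wish. With $\theta_k=\alpha_k^\omega$, we can thus ensure that $\sum\alpha_k=\sum\lambda_ka_k=\infty$ and $\lambda_k/\lambda_{k+1}=1+o(\theta_k)$.

**PROPOSITION 4.3.** *Let $f(x)=|x|$, $D=\mathbb R$ and $\omega\ge1$. There is a bounded run with $\theta_k=\alpha_k^\omega$ that satisfies all of (3.11) except $\theta_k/\alpha_k\to\infty$, and for which all assertions of Theorem 3.7 fail.*

*Proof.* In a stage with small stepsize $\alpha$, take $N_0=\lfloor(2\alpha)^{-1/2}\rfloor$. By Lemma 4.2, we can build up to arches of length $N_0$, repeat them with alternating signs as often as we wish, and return to rest. Throughout, $|x^k|\le1/2$.

By (4.3), $|x^k|\ge1/50$ during at least a third of each longest arch. Repeat these arches until they carry most of the weight $\sum\lambda_ka_k$ accumulated so far. Since $S=\{0\}$, all three assertions fail. ∎

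**PROPOSITION 4.4.** *Let $3/4\le\omega<1$. There are a piecewise affine $f$ on $\mathbb R^3$, a polyhedron $D$, and a bounded run with $\theta_k=\alpha_k^\omega$, such that $\bar X\not\subset S$ and $\{f(x^k)\}$ diverges. All hypotheses of Theorem 3.10 hold except $\theta_k/\alpha_k^{3/4}\to\infty$.*

*Proof.* Let $D=\mathbb R^2\times[0,2]$, $R=200$, $\epsilon=10^{-8}$, and
$$f(p,q,z)=\max\{|p|,2|p|-R|z|\}+\max\{|q|,2|q|-R|z-2|\}-\epsilon\min\{|z|,|z-2|\}.$$
For every small $\alpha$, we construct a stage from rest at $(0,0,0)$ to rest at $(0,0,2)$. It stores energy in an oscillation of $p$ and spends it on moving $z$. The symmetry $(p,q,z)\mapsto(q,p,2-z)$ provides the return stage.

We keep $q=0$ and $|p|<1$. Taking convex combinations of limits of gradients shows that $(\delta,0,-H)\in\partial f(p,0,z)$ in each of the following cases:

- $z=0$, with $\delta\in2\partial|\cdot|(p)$ and $|H|\le R+\epsilon$;
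- $0<Rz\le p$, with $\delta=2$ and $H=R+\epsilon$;
- $0<z<2$ and $Rz\ge|p|$, with $\delta\in\partial|\cdot|(p)$, where $H=\epsilon$ for $z<1$ and $H=-\epsilon$ for $z\ge1$;
- $z=2$, with $\delta\in\partial|\cdot|(p)$ and $H=0$.

The coordinate $p$ obeys (4.1). Until the projection acts, $z$ obeys
$$z_{j+1}-z_j=(1-\theta)(z_j-z_{j-1})+\alpha H_j.$$

*Launch.* Put $J=\lfloor\alpha^{-3/8}/15\rfloor$ and $N_0=9J$. Then $\theta N_0^2\le1/2$, and $\theta J\to0$ as $\alpha\to0$. Keeping $z=0$, use Lemma 4.2 with $\sigma=2$ to enter the arch of length $2J$ with forces $\delta_j=2$ for $j\le J$ and $\delta_j=1$ for $j>J$. We count steps from the start of this arch. By (4.3),
$$\alpha J^2/4\le p_J\le4\alpha J^2.$$

For $0\le j\le J$, take $H_j=(R+\epsilon)\min\{1,\max\{j-r,0\}\}$, where $r\in[0,J]$ is a real parameter. Values below $R+\epsilon$ occur only while $z_j=0$. For $r=J$ we get $z_J=0$, and for $r=0$ we get $z_J\ge R\alpha J^2/4$. By continuity, we can choose $r$ so that $Rz_J=p_J$. For $j>J$, take $H_j=\epsilon$ if $z_j<1$, and $H_j=-\epsilon$ if $1\le z_j<2$.

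For $j\le2J$, the increments of $z$ are $O(\alpha J)$, so $z_j<1$. Moreover, $H_j\ge\epsilon$ whenever $z_j>z_{j-1}$. Since $\theta J\to0$, the sequence $z_j$ is convex on this range. Thus $Rz_j-p_j$ is convex and vanishes at $j=0$ and $j=J$. It is nonpositive on $[0,J]$ and nonnegative on $[J,2J]$, so the forces chosen along the arch are subgradients.

*Crossing.* Let $a=\sqrt\alpha$ and $u_j=(z_j-z_{j-1})/a$, for the unprojected recursion. Then $u_{j+1}=u_j+aH_j-\theta u_j$. Consequently,
$$\Big(H_j-\frac\theta au_j\Big)(z_j-z_{j-1})\le\tfrac12u_{j+1}^2-\tfrac12u_j^2\le H_j(z_{j+1}-z_j),$$
where the second inequality requires $u_j,u_{j+1}\ge0$.

As long as $z$ is nondecreasing, summing the second inequality gives $u_j^2\le2\epsilon+o(1)$, so $u_j\le2\sqrt\epsilon$. Now sum the first inequality up to an index $j\ge J$ with $z_j<2$. The force $R$ contributes $Rz_J=p_J$. The forces $\pm\epsilon$ contribute at least $-O(a)$. Since $\theta/a\le\alpha^{1/4}$, we get
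$$\tfrac12u_{j+1}^2\ge\frac{\alpha J^2}4-4\sqrt\epsilon\,\alpha^{1/4}-O(a)\ge\frac{\alpha J^2}8.$$
The last step uses $\alpha J^2/8\sim\alpha^{1/4}/1800$ and $4\sqrt\epsilon=1/2500$. As $u_{j+1}\ge-\epsilon a$, it follows that $u_{j+1}\ge aJ/2$.

By induction, from step $J$ onwards $z$ increases by at least $\alpha J/2$ per step, until it is stopped at $2$. From then on we take $H_j=0$, and the projection keeps $z_j=2$.

*Return to rest.* At step $2J$, the coordinate $p$ arrives at $0$ with an increment of modulus at most $4\alpha J$. Lemma 4.2 with $\sigma=1$ brings it to rest, keeping $|p_j|\le81\alpha J^2$. These steps are admissible, because $Rz_j\ge R\alpha J^2/2=100\alpha J^2$ for $j\ge2J$. This completes the stage.

During the stage, $|p|=O(\alpha^{1/4})$, and $z$ crosses $[0,2]$ in steps of size $O(\sqrt\alpha)$. Alternating the stages as $\alpha\to0$ gives $\bar X=\{(0,0)\}\times[0,2]$. The function $f$ is not constant on this segment. Moreover, $(0,0,1/2)\notin S$, since it is interior to $D$ and every subgradient there has third coordinate $-\epsilon$. ∎

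Multiplying $f$ by a positive constant and dividing $\alpha_k$ by the same constant changes neither the run nor $\theta_k$. Hence Propositions 4.3 and 4.4 also hold with $\theta_k=c\,\alpha_k$ and $\theta_k=c\,\alpha_k^{3/4}$, respectively, however large $c$ is.

## 5. Concluding remarks.

The convergence theory of [20] needs neither Clarke regularity nor vanishing momentum. The admissible damping is governed by the exponents $1/2$, $3/4$ and $1$, according to the function class and the conclusion sought, and none of them can be improved. As in [20], boundedness of the iterates is assumed. The last two counterexamples use specially chosen stepsizes and subgradients. We leave open whether random perturbations permit smaller damping.
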